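# The cost of passing from weak Pareto to Pareto minimal solutions of $\mathbf P_0$ box variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limits of anisotropic regularizations of a continuous $\mathbf P_0$ variational inequality on a cube $[0,T]^n$ are weak Pareto minimal: no solution is smaller in all $n$ coordinates. We determine the cost of improving this guarantee. Divide the cube into $N^n$ cells, let one query reveal the function on one cell, and count only queries. For fixed $n\ge3$, a weak Pareto minimal solution can be found with $O(\log^nN)$ queries. Finding a solution that no dominating solution improves in $n-1$ coordinates takes $\Omega(N^{n-2})$ queries, even with randomization. This holds on a family of problems whose regularized solutions are known in advance for all small parameters. The exponent is sharp, since $O(N^{n-2}\log N)$ queries suffice even for a Pareto minimal solution. When $n$ is part of the input, the improvement from $n$ to $n-1$ is NP-hard for piecewise affine $\mathbf P_0$-functions, and finding a Pareto minimal solution is NP-hard for affine ones.

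*Keywords:* Box variational inequality problem; Anisotropic regularization; Pareto minimal element; Query complexity

## 1. Introduction

Let $f:R^n\to R^n$ be continuous and let $K$ be a rectangular box. The solutions of the box variational inequality problem $\mathrm{BVI}(f,K)$ are the points $x\in K$ with

$$\langle f(x),x'-x\rangle\ge0\quad\text{for all }x'\in K. \tag{1.1}$$

They form the set $\mathrm{SOL}(f,K)$. The choice $K=R^n_+$ gives the nonlinear complementarity problem $\mathrm{NCP}(f)$. We call $f$ a $\mathbf P_0$-function if for any $x\ne x'$ there is an index $i$ with

$$x_i\ne x_i'\quad\text{and}\quad (x_i-x_i')[f_i(x)-f_i(x')]\ge0,$$

and a $\mathbf P$-function if the inequality can always be taken strict.

A $\mathbf P_0$ problem may have many solutions, and regularization selects among them. For a solvable monotone NCP, the solutions of the Tikhonov problems $\mathrm{NCP}(f+\varepsilon x)$ tend to the least norm solution [13], which is Pareto minimal. Zhao and Li [16] constructed a trajectory that converges, for $\mathbf P_*$ problems, to the least solution when there is one. For $\mathbf P_0$-functions, the basic theory is due to Facchinei and Kanzow [5] and Ravindran and Gowda [12]. Sznajder and Gowda [15] proved that accumulation points of the Tikhonov trajectory of a $\mathbf P_0$ complementarity problem are *weak* Pareto minimal. Sznajder [14] introduced anisotropic regularization, in which every coordinate has its own parameter and its own regularizing function, and studied the same property on boxes.

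One may ask whether this extra freedom, or some entirely different method, can remove the word "weak". The lower bounds known to us do not address the question. Kojima, Megiddo, Noma and Yoshise [11] showed that solvability of a $\mathbf P_0$ linear complementarity problem is NP-complete, but on a compact box solvability is automatic. Coxson's theorem [2] concerns the recognition of $\mathbf P$-matrices. The query bounds of Hirsch, Papadimitriou and Vavasis [10] concern general fixed point problems, where finding any solution is already expensive.

We show that the first possible improvement of weak Pareto minimality already costs as many queries as full Pareto minimality, up to a logarithmic factor. In fixed dimension $n\ge3$, on a grid with $N$ cells per side, the cost jumps from $O(\log^nN)$ to between $\Omega(N^{n-2})$ and $O(N^{n-2}\log N)$ (Theorem 4.1). The lower bound comes from a family of piecewise affine functions built in Section 3. The upper bound comes from a further property of regularization limits (Lemma 4.2). Section 5 gives the NP-hardness results.

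## 2. Preliminaries

From now on $K=[0,T]^n$ with $T>0$, and $S=\mathrm{SOL}(f,K)$. This set is nonempty and compact. We write $\mathbf e$ for a vector of ones, $t_+=\max\{t,0\}$, and $\|\cdot\|$ for the maximum norm. Inequalities between vectors are componentwise.

A point $x\in K$ belongs to $S$ exactly when, for each $i$,

$$x_i>0\ \Rightarrow\ f_i(x)\le0,\qquad x_i<T\ \Rightarrow\ f_i(x)\ge0. \tag{2.1}$$

If $x$ and $x'$ both satisfy (2.1) for one index $i$, then

$$(x_i-x_i')[f_i(x)-f_i(x')]\le0. \tag{2.2}$$

The analogous statements hold on any box. In particular, a continuous $\mathbf P$-function has exactly one solution on a compact box.

As in [14], a continuous mapping $g(x,\boldsymbol\varepsilon)=(g_i(x_i,\varepsilon_i))_{i=1}^n$, with $\boldsymbol\varepsilon\in R^n_{++}$, satisfies *condition* $(\kappa)$ if each $g_i(\cdot,\varepsilon_i)$ is an increasing bijection of $R$ fixing $0$, and $g_i(t,\varepsilon_i)\to0$ as $(t,\varepsilon_i)\to(t^*,0)$ for every real $t^*$. For a continuous $\mathbf P_0$-function $f$, the *anisotropic regularization* $f+g(\cdot,\boldsymbol\varepsilon)$ is a $\mathbf P$-function. We denote its solution on $K$ by $x(\boldsymbol\varepsilon)$ and put

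$$\eta(\boldsymbol\varepsilon):=\max_i g_i(T,\varepsilon_i).$$

As $\boldsymbol\varepsilon\to0$ we have $\eta(\boldsymbol\varepsilon)\to0$, so all accumulation points of $x(\boldsymbol\varepsilon)$ lie in $S$.

**Definition 2.1.** A point $x\in S$ is *$k$-minimal* if there is no $z\in S$ such that $z\le x$ and $z_i<x_i$ for at least $k$ indices $i$.

Thus $n$-minimal means weak Pareto minimal and $1$-minimal means Pareto minimal, both in the componentwise order. The first step from the former toward the latter is $(n-1)$-minimality.

The position of the box matters. For $f=0$ on $[-1,\infty)$, all regularized solutions equal $0$, which is not weak Pareto minimal. Hence [14, Theorem 4.1] needs a restriction on the box. We do not use that theorem: its conclusion for our cubes is contained in Lemma 4.2.

**Lemma 2.2.** *The following are $\mathbf P_0$-functions.*

(a) *$h_i(x)=\Phi_i(D(x),x_i)$, where $D:R^n\to R$ and all $\Phi_i:R^2\to R$ are nondecreasing in each variable.*

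(b) *$h(x',x'')=(h'(x'),h''(x',x''))$, for any splitting of the coordinates into two blocks, where $h'$ and all $h''(x',\cdot)$ are $\mathbf P_0$-functions.*

(c) *The sum of a $\mathbf P_0$-function and a mapping whose $i$th component is a nondecreasing function of $x_i$ alone.*

**Proof.** For (a), let $x\ne z$ with $D(x)\ge D(z)$. Any index with $x_i>z_i$ satisfies the required inequality. If there is none, then $x\le z$, so $D(x)=D(z)$, and any index with $x_i<z_i$ will do. For (b), use the first block if the two points differ there, and the second block otherwise. Part (c) is immediate. $\square$

A continuous mapping is *piecewise affine* if $R^n$ is a finite union of $n$-dimensional polyhedra, called pieces, on each of which the mapping is affine.

**Theorem 2.3** (Fujisawa and Kuh [7]). *A piecewise affine mapping $R^n\to R^n$ is a homeomorphism if its matrix on every piece has positive leading principal minors.*

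**Lemma 2.4.** *Let $h^1,\dots,h^p$ be piecewise affine $\mathbf P_0$-functions. If $h$ is piecewise affine and $h(x)\in\{h^1(x),\dots,h^p(x)\}$ for all $x$, then $h$ is a $\mathbf P_0$-function.*

**Proof.** Each piece of $h$ contains an open set on which $h$ agrees with some $h^l$. Its matrix $A$ therefore has nonnegative principal minors [1, Theorem 3.4.2].

Suppose that $x\ne z$ violate the $\mathbf P_0$ condition, and let $I=\{i:x_i\ne z_i\}$. Then $h_i(x)-h_i(z)=-d_i(x_i-z_i)$ with $d_i>0$ for all $i\in I$. Freeze the coordinates outside $I$ at their common values. The mapping $w_I\mapsto h_I(w)+\operatorname{diag}(d)w_I$ is piecewise affine, and its matrices $A_{II}+\operatorname{diag}(d)$ have positive principal minors. It takes the same value at $x_I$ and $z_I$, contrary to Theorem 2.3. $\square$

## 3. Properties of a family of $\mathbf P_0$-functions

In this section $n\ge3$, $m=n-1$ and $T=3m+1$. The solution sets that we construct consist of $m$ fixed boxes, arranged in a cycle, together with arcs at positions that we may prescribe. Each box is dominated by the end of an arc attached to the next box.

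An arc is obtained by letting one component of the function test coordinates that are otherwise free. Triangular systems of this kind underlie the hardness result of [11]. To close the cycle we need two such systems, with different orders of the variables, and the $n$th coordinate switches between them.

For integers $k$, define $q^k\in R^m$ by

$$q^k_i:=3+3\,((k-i)\bmod m).$$

Then $q^m=q^0$, and for $1\le k\le m$,

$$q^k_i=q^{k-1}_i+3\quad(i\ne k),\qquad q^{k-1}_k=3m=T-1. \tag{3.1}$$

Also $q^k_m=3k+3$ for $0\le k<m$. For $y\in R^m$ and $s\in R$, put

$$D(y):=\min_{0\le k<m}\ \max_i\,(y_i-q^k_i)_+,\qquad 
\tau(s):=\sum_{k=0}^{m-1}\big(\min\{1,\ s-3k,\ 3k+3-s\}\big)_+\,q^k .$$

The function $D$ is nondecreasing, and $D(y)=0$ exactly when $y\le q^k$ for some $k$. On $[3k,3k+3]$, $0\le k<m$, we have $0\le\tau\le q^k$, with $\tau=q^k$ on the middle third. Outside $(0,3m)$ we have $\tau=0$. Consequently,

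$$y_m\le3m\ \text{ and }\ y_i\le\tau_i(y_m)\text{ for all }i<m\quad\Longrightarrow\quad D(y)=0. \tag{3.2}$$

Call $\varphi:R^{n-2}\to[0,1]$ *admissible* if it is piecewise affine and equals $1$ outside $(0,1)^{n-2}$. For $1\le k\le m$, let

$$\xi^k(y):=(y_i-q^k_i+2)_{i\ne k},\qquad \varphi_k(y):=\varphi(\xi^k(y)),\qquad C_k:=\{y:\xi^k(y)\in[0,1]^{n-2}\}.$$

The function $\varphi_k$ does not depend on $y_k$, and it equals $1$ outside $C_k$. If $y\in C_k$ with $k<m$, then $y_m\in[3k+1,3k+2]$, so $\tau(y_m)=q^k$.

For $\theta\in R$, and with $D=D(y)$, define

$$\begin{aligned}
u_i(y,\theta)&:=\min\{D,\ \theta,\ (y_i-q^0_i)_+\}&&(i<m),\\
u_m(y,\theta)&:=\min\{D,\ \theta,\ (y_m-q^0_m)_+,\ \varphi_m(y)+(D-\theta)_+\},\\
v_i(y,\theta)&:=\min\{(D-2\theta)_+,\ (y_i-\tau_i(y_m))_+,\ \varphi_i(y)\}&&(i<m),\\
v_m(y,\theta)&:=\min\{(D-2\theta)_+,\ (y_m-3m)_+\}.
\end{aligned}$$

For $\theta\ge0$, these definitions give

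$$\begin{aligned}
y\in C_m\ &\Rightarrow\ u_i(y,\theta)=0\quad\text{for all }i\ne m,\\
y\in C_k,\ k<m\ &\Rightarrow\ v_i(y,\theta)=0\quad\text{for all }i\ne k .
\end{aligned} \tag{3.3}$$

Finally, let

$$F(y,\theta):=\big(u(y,\theta_+)+v(y,\theta_+),\ (\theta-D(y))_+\big),\qquad f^\varphi(x):=-F(T\mathbf e-x).$$

We always relate the two sets of variables by $(y,\theta)=T\mathbf e-x$.

**Proposition 3.1.** *For every admissible $\varphi$, the mapping $f^\varphi$ is a piecewise affine $\mathbf P_0$-function.*

**Proof.** All mappings below are piecewise affine, and it suffices to prove the $\mathbf P_0$-property for $F$.

*Step 1: $u(\cdot,\theta)$ is a $\mathbf P_0$-function for each $\theta\ge0$.* Outside $C_m$, it agrees with the mapping obtained by replacing $\varphi_m$ with $1$, to which Lemma 2.2(a) applies. On $C_m$, it agrees with $(0,\dots,0,u_m)$ by (3.3). Lemma 2.2(b) applies to this second mapping, because $u_m$ is nondecreasing in $y_m$. Now use Lemma 2.4.

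The same argument shows that $\hat u$ is a $\mathbf P_0$-function, where

$$\hat u_i(y):=\min\{D,(y_i-q^0_i)_+\}\quad(i<m),\qquad \hat u_m(y):=\min\{D,(y_m-q^0_m)_+,\varphi_m(y)\}.$$

*Step 2: $v(\cdot,\theta)$ is a $\mathbf P_0$-function for each $\theta\ge0$.* First fix $y_m$ and regard $(v_1,\dots,v_{m-1})$ as a function of $(y_1,\dots,y_{m-1})$. Outside $C_1\cup\dots\cup C_{m-1}$, it agrees with a mapping of the form in Lemma 2.2(a). On $C_k$, it agrees with the mapping whose $k$th component is $v_k$ and whose other components vanish, and $v_k$ is nondecreasing in $y_k$. By Lemmas 2.2 and 2.4, it is a $\mathbf P_0$-function.

Lemma 2.2(b), with $y_m$ as the first block, now shows that $(v_1,\dots,v_{m-1},0)$ is a $\mathbf P_0$-function of $y$. This mapping agrees with $v$ when $y_m\le3m$. When $y_m\ge3m$, we have $\tau(y_m)=0$ and $\varphi_i(y)=1$ for all $i<m$, so $v$ agrees with a mapping of the form in Lemma 2.2(a). Apply Lemma 2.4 again.

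*Step 3.* Put $w_i(y,\theta):=\min\{\theta_+,(y_i-q_i^0)_+\}$ for $1\le i\le m$. Then

$$F(y,\theta)=\begin{cases}
\big(\hat u(y),\ (\theta-D(y))_+\big)&\text{if }\theta\ge D(y),\\
\big(u(y,\theta_+),\ 0\big)&\text{if }D(y)/2\le\theta\le D(y),\\
\big(w(y,\theta)+v(y,\theta_+),\ 0\big)&\text{if }\theta\le D(y)/2.
\end{cases}$$

In the first two cases $v$ vanishes. In the third, $D-\theta_+\ge\theta_+$, so the terms $D$ and $\varphi_m+(D-\theta_+)_+$ can be dropped from the minima defining $u$.

Each of the three formulas defines a $\mathbf P_0$-function on all of $R^n$. For the first, use Lemma 2.2(b) with $y$ as the first block. For the other two, take $\theta$ as the first block and use Steps 1 and 2 and Lemma 2.2(c). Lemma 2.4 completes the proof. $\square$

**Proposition 3.2.** *Suppose that the admissible function $\varphi$ has a zero. Then every $(n-1)$-minimal solution of $\mathrm{BVI}(f^\varphi,K)$ satisfies $\varphi(\xi^k(y))=0$ for some $k$.*

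*More precisely, for every solution $x$ without this property there is a solution $z\le x$ with $z_i\le x_i-1$ for all $i<n$.*

**Proof.** The point $x$ solves $\mathrm{BVI}(f^\varphi,K)$ exactly when $(y,\theta)$ solves $\mathrm{BVI}(F,K)$. We have $F\ge0$, and a component of $F$ can be positive only where the corresponding coordinate is positive. By (2.1), the solutions of $\mathrm{BVI}(F,K)$ are therefore the zeros of $F$ in $K$.

Let $(y,\theta)\in K$ be a zero with $\varphi_k(y)>0$ for all $k$, and suppose that $D(y)>0$. If $\theta>0$, then some $u_i$ is positive, because $y\not\le q^0$. If $\theta=0$, then some $v_i$ is positive by (3.2). Both are impossible. Hence $D(y)=0$, and the last component of $F$ gives $\theta=0$. Choose $k\in\{1,\dots,m\}$ with $y\le q^{k-1}$.

Let $h\in(0,1)^{n-2}$ be a zero of $\varphi$. Define $y'$ by $\xi^k(y')=h$ and $y'_k=T$. Put $\theta'=0$ if $k<m$, and $\theta'=D(y')$ if $k=m$. Then $(y',\theta')\in K$, and the last component of $F$ vanishes there. The other components vanish too:

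- If $k<m$, then $u=0$ because $\theta'=0$, and $v=0$ by (3.3) and $\varphi_k(y')=0$.
- If $k=m$, then $v=0$ because $\theta'=D(y')$, and $u=0$ by (3.3) and $\varphi_m(y')=0$.

By (3.1), $y'\ge q^{k-1}+\mathbf e\ge y+\mathbf e$. Also $\theta'\ge0=\theta$. Thus $z=T\mathbf e-(y',\theta')$ has the required properties. $\square$

Regularization with small parameters does not detect $\varphi$ at all.

**Proposition 3.3.** *Let $g$ satisfy condition $(\kappa)$, and let $\eta:=\eta(\boldsymbol\varepsilon)<1$. The regularized solution $x(\boldsymbol\varepsilon)$ for $f^\varphi$ is the same for all admissible $\varphi$. It lies in $\operatorname{int}K$, and*

$$\|x(\boldsymbol\varepsilon)-x^*\|<2\eta,\qquad\text{where }x^*:=T\mathbf e-(q^0,0).$$

**Proof.** Since $T-q^0_i\ge1$, the intermediate value theorem gives $s_i\in(0,\eta)$ with

$$s_i=g_i(T-q^0_i-s_i,\varepsilon_i)\qquad(1\le i\le m).$$

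Let $\sigma=\max_{i\le m}s_i$. In the same way, choose $s_n\in(0,\eta)$ with $s_n=g_n(T-\sigma-s_n,\varepsilon_n)$. Put $y_i=q^0_i+s_i$ and $\theta=\sigma+s_n$.

For $0<k<m$ we have $y_1-q^k_1>3$, so $D(y)=\sigma<\theta$. Moreover, $y\notin C_m$, so $\varphi_m(y)=1$. It follows that $F(y,\theta)=(s_1,\dots,s_n)$. Hence the interior point $x=T\mathbf e-(y,\theta)$ satisfies $f^\varphi(x)+g(x,\boldsymbol\varepsilon)=0$. By uniqueness, it is $x(\boldsymbol\varepsilon)$. $\square$

Thus every anisotropic regularization converges to $x^*$ through the interior of $K$, however $\boldsymbol\varepsilon$ tends to zero. If $\varphi$ has a zero, then $x^*$ is dominated by a solution that is smaller by at least $1$ in $n-1$ coordinates.

**Remark 3.4.** The example can also be written as a complementarity problem. The mapping $\tilde f_i(x):=\max\{f^\varphi_i(x),x_i-T\}$ is a $\mathbf P_0$-function. By (2.1), the solution set of $\mathrm{NCP}(\tilde f)$ is the compact set $\mathrm{SOL}(f^\varphi,K)$. The two mappings agree at the point constructed in Proposition 3.3, so their regularized solutions also agree when $\eta(\boldsymbol\varepsilon)<1$.

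## 4. Cost of the Pareto minimal property

Divide $K=[0,T]^n$ into $N^n$ closed cubes of side $T/N$, called *cells*. A *query* names a cell and returns the whole restriction of $f$ to it. An algorithm chooses its queries adaptively and then outputs a point. Only queries are counted, and no restriction is placed on the processing of the answers.

A query gives at least as much information as an evaluation of $f$ at a point of $K$, so the lower bound below also applies to such evaluations. By scaling, the value of $T$ is immaterial. Our main result is the following.

**Theorem 4.1.** *Let $n\ge3$ and $N\ge2$, and consider $\mathrm{BVI}(f,K)$ for continuous $\mathbf P_0$-functions $f$.*

(a) *A weak Pareto minimal solution can be found deterministically with at most $(1+\log_2N)^n$ queries.*

(b) *Suppose that a randomized algorithm makes at most $Q$ queries and, for every piecewise affine $\mathbf P_0$-function, outputs with probability at least $1/2$ a point within distance $T/N$ of an $(n-1)$-minimal solution. Then*

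$$Q\ \ge\ \frac1{2n}\Big\lfloor\frac N{12n}\Big\rfloor^{n-2}-1 .$$

(c) *A Pareto minimal solution can be found deterministically with at most*

$$(1+\log_2N)^n+n^2N^{n-2}(3+\log_2N)$$

*queries.*

Weak Pareto minimality of $x^*$ confines the solutions below $x^*$ to $n$ hyperplanes. Searching these would cost about $N^{n-1}$ queries. The next lemma saves one more dimension. Bounded $\mathbf P_0$ solution sets are known to be connected [4,9], but here we need a connection that stays inside a hyperplane.

**Lemma 4.2.** *Let $n\ge2$, let $f$ be a continuous $\mathbf P_0$-function, and let $g$ satisfy condition $(\kappa)$. Suppose that $\boldsymbol\varepsilon^k\to0$ and $x(\boldsymbol\varepsilon^k)\to x^*$. Let $z\in S$ satisfy $z\le x^*$ and, for some index $i$, $z_j<x_j^*$ for all $j\ne i$.*

*Then $z_i=x_i^*$, and $z$ and $x^*$ belong to a compact connected subset of $S\cap\{x:x_i=x_i^*\}$. In particular, $x^*$ is weak Pareto minimal.*

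**Proof.** Write $r=x(\boldsymbol\varepsilon^k)$ and $\eta_k=\eta(\boldsymbol\varepsilon^k)$. There is $\rho>0$ such that, for all large $k$, we have $r_j-z_j\ge\rho$ for all $j\ne i$. For such $k$ and $j$, define

$$G_j(s):=g_j(r_j,\varepsilon^k_j)\,\frac{s-z_j}{r_j-z_j}.$$

Since $r_j>0$, this function is strictly increasing. Also $|G_j|\le\eta_kT/\rho$ on $[0,T]$.

For $t\in[0,T]$, fix $x_i=t$ and solve the $(n-1)$-dimensional box problem for the $\mathbf P$-function $(f_j(x)+G_j(x_j))_{j\ne i}$. Denote the resulting point of $K$ by $p(t)$. Uniqueness and compactness imply that $p$ is continuous. The choice of $G_j$ gives

$$p(z_i)=z,\qquad p(r_i)=r .$$

As $r\ne z$, it follows that $r_i\ne z_i$.

We claim that $\psi(t):=f_i(p(t))$ is nondecreasing. Let $t\ne t'$. For each $j\ne i$ with $p_j(t)\ne p_j(t')$, inequality (2.2) for $f_j+G_j$ gives

$$(p_j(t)-p_j(t'))\,[f_j(p(t))-f_j(p(t'))]<0 .$$

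The index supplied by the $\mathbf P_0$-property must therefore be $i$, which proves the claim.

If $r_i>z_i$, then (2.1) gives $\psi(r_i)\le-g_i(r_i,\varepsilon_i^k)<0\le\psi(z_i)$, contradicting the claim. Hence $r_i<z_i\le x_i^*$. Letting $k\to\infty$, we obtain $z_i=x_i^*$.

Since $r_i<T$ and $z_i>0$, (2.1) and the claim also give

$$-\eta_k\le\psi(r_i)\le\psi(t)\le\psi(z_i)\le0\qquad(r_i\le t\le z_i).$$

Consequently, each point of the arc $\Gamma_k:=p([r_i,z_i])$ solves $\mathrm{BVI}(f+c,K)$ for some constant vector $c$ with $\|c\|\le\eta_k\max\{1,T/\rho\}$. A subsequence of these arcs converges in the Hausdorff metric to a compact connected set. This set contains $z$ and $x^*$, and it lies in $S\cap\{x_i=x_i^*\}$. $\square$

The next lemma uses nested bisection, a standard method for contractions and order preserving maps; see [3,6].

**Lemma 4.3.** *For a continuous $\mathbf P$-function $h$, the solution of $\mathrm{BVI}(h,K)$ can be found with at most $(1+\log_2N)^n$ queries.*

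**Proof.** Let $B$ be a box made of cells whose last $n-d$ sides are one cell long. We show by induction on $d$ that the solution $x$ on $B$ can be found with at most $(1+\log_2N)^d$ queries, and that it lies in a queried cell. For $d=0$, one query suffices.

For $d\ge1$, cut $B$ along coordinate $d$ into slabs one cell thick. Find the solution $p$ on a middle slab by the induction hypothesis. As $h(p)$ is known, we can test whether $p$ solves the problem on $B$.

Suppose that it does not. Inequality (2.2) holds for $x$ and $p$ at every index other than $d$, so $(x_d-p_d)[h_d(x)-h_d(p)]>0$. Since $(x_d-p_d)h_d(x)\le0$, we get

$$(x_d-p_d)\,h_d(p)<0 .$$

Thus $x$ lies outside the slab, on the side determined by the sign of $h_d(p)$. Replace $B$ by its part on that side. The solution is unchanged, and at most half of the slabs remain. Hence at most $1+\log_2N$ slab problems are solved. $\square$

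**Proof of Theorem 4.1.** *Part (a).* A query for $f$ answers the same query for all the functions $f(x)+x/k$, $k=1,2,\dots$. Run the procedure of Lemma 4.3 for all $k$ together. At each step there are only finitely many possible actions: query some cell, or stop. Choose an action requested by infinitely many of the remaining $k$, and discard the other values of $k$.

After at most $(1+\log_2N)^n$ queries, we know the Tikhonov solutions for infinitely many $k$. Output one of their accumulation points $x^*$. It is weak Pareto minimal by Lemma 4.2.

*Part (b).* Take $T=3n-2$, as in Section 3. Put $\delta=T/N$ and $L=\lfloor1/(4\delta)\rfloor$, so that $L\ge\lfloor N/(12n)\rfloor$. We may assume that $L\ge1$. For each

$$h\in H:=\{2\delta,6\delta,\dots,(4L-2)\delta\}^{n-2},$$

the function $\xi\mapsto\min\{1,\|\xi-h\|/\delta\}$ is admissible and vanishes only at $h$. Let $f^h$ be the corresponding mapping, and let $f^\circ$ correspond to $\varphi\equiv1$. All these are $\mathbf P_0$-functions by Proposition 3.1.

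Say that a set *touches* $h$ if it contains a point $x$ with $\|\xi^k(y)-h\|\le\delta$ for some $k$. We use three facts.

1. A set of diameter at most $\delta$ touches at most $n-1$ elements of $H$. Indeed, distinct elements are at least $4\delta$ apart, so each $k$ accounts for at most one.
2. On a cell that does not touch $h$, we have $f^h=f^\circ$.
3. A correct output for $f^h$ touches $h$, by Proposition 3.2.

Fix the random choices of the algorithm and run it on $f^\circ$. Its queries and its output together touch at most $(n-1)(Q+1)$ elements of $H$. For every other $h$, the run on $f^h$ is identical, and its output is wrong. Averaging over $h\in H$ and over the random choices gives

$$\frac12\le\frac{(n-1)(Q+1)}{L^{n-2}},$$

which implies the stated bound.

*Part (c).* Take $T=N$, and find $x^*$ as in part (a). Let

$$Z:=\{z\in S:z\le x^*\}.$$

Every Pareto minimal element of $Z$ is Pareto minimal in $S$. By Lemma 4.2, each point of $Z$ agrees with $x^*$ in at least one coordinate. Let $W$ consist of the points of $Z$ that agree with $x^*$ in at least two coordinates. This compact set contains $x^*$, and $\binom n2N^{n-2}$ queries determine it completely.

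Fix $j$, and put $\lambda_j=\min_{z\in Z}z_j$ and $\mu_j=\min_{z\in W}z_j$. We claim that

$$Z\cap\{x:x_j=c\}\ne\emptyset\qquad\text{for every }c\in[\lambda_j,\mu_j]. \tag{4.1}$$

Suppose that this fails at some $c$. Then $\lambda_j<c<\mu_j$. Choose $z\in Z$ with $z_j=\lambda_j$. Since $z\notin W$, it agrees with $x^*$ in exactly one coordinate $i$. Let $\Gamma$ be the connected set given by Lemma 4.2, and put

$$A:=\{x\in\Gamma:\ x\le x^*,\ x_j\le c\}.$$

This set is closed, contains $z$, and does not contain $x^*$. Every $x\in A$ belongs to $Z\setminus W$ and has $x_i=x_i^*$. Hence $x_l<x_l^*$ for all $l\ne i$. By the choice of $c$, it also has $x_j<c$. Thus $A$ is open in $\Gamma$, contradicting connectedness. This proves (4.1).

The points of $Z$ with $x_j<x_j^*$ lie on the hyperplanes $x_i=x_i^*$, $i\ne j$. For an integer $0\le a<N$, all such points in the slab $a\le x_j\le a+1$ can therefore be found with $(n-1)N^{n-2}$ queries. Call this a *scan* of the slab.

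The number $\mu_j$ is known. If $a+1\ge\mu_j$, then $a+1\ge\lambda_j$. If $a+1<\mu_j$, then by (4.1) the scan finds a point exactly when $a+1\ge\lambda_j$. Bisection thus finds the least $a\ge0$ with $a+1\ge\lambda_j$ after at most $\lceil\log_2N\rceil$ scans. One more scan decides whether $\lambda_j<x_j^*$ and, if so, reveals all of $Z\cap\{x_j=\lambda_j\}$.

Do this for every $j$. If $\lambda_j=x_j^*$ for all $j$, then $Z=\{x^*\}$, and we output $x^*$. Otherwise, choose $j$ with $\lambda_j<x_j^*$ and output a point of $Z\cap\{x_j=\lambda_j\}$ with the least coordinate sum. That point is Pareto minimal in $Z$. The number of queries made after part (a) is at most

$$\binom n2N^{n-2}+n(n-1)N^{n-2}(2+\log_2N),$$

which gives the stated bound. $\square$

By Proposition 3.3, the lower bound on $[0,3n-2]^n$ survives if the algorithm is given, free of charge, the points $x(\boldsymbol\varepsilon)$ for all $g$ and $\boldsymbol\varepsilon$ with $\eta(\boldsymbol\varepsilon)<1$. Also, the proof of (c) works for $n=2$ and then uses $O(\log^2N)$ queries. So three is the least dimension in which Pareto minimality costs a positive power of $N$.

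## 5. Explicitly given functions

We now let $n$ vary and measure running time.

**Theorem 5.1.** *Let a piecewise affine $\mathbf P_0$-function be given by formulas built from integer affine combinations, $\min$ and $\max$. It is NP-hard to find a point at distance less than $1/6$ from an $(n-1)$-minimal solution on $K=[0,3n-2]^n$. This holds even if all anisotropic regularizations converge through $\operatorname{int}K$ to one point, supplied with the input.*

**Proof.** Take a Boolean formula in conjunctive normal form with variables $a_1,\dots,a_{n-2}$, and add all the clauses $a_i\vee\neg a_i$. Assign the function $|3\xi_i-2|$ to the literal $a_i$, and $|3\xi_i-1|$ to $\neg a_i$. Denoting by $b_\ell$ the function of the literal $\ell$, put

$$\varphi(\xi):=\min\Big\{1,\ \max_{\text{clauses }C}\ \min_{\ell\in C}b_\ell(\xi)\Big\}.$$

The added clauses make $\varphi$ admissible. Its zeros are the points $(\mathbf e+a)/3$, where $a\in\{0,1\}^{n-2}$ satisfies the formula. The mapping $f^\varphi$ has formulas of polynomial size, and Propositions 3.1 and 3.3 apply to it.

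Given a point as in the statement, round each of its $n-1$ vectors $\xi^k(y)$ to a nearest element of $\{1/3,2/3\}^{n-2}$. By Proposition 3.2, the formula is satisfiable exactly when one of the resulting assignments satisfies it. $\square$

By Remark 3.4, the same hardness holds for $\mathbf P_0$ complementarity problems with piecewise affine data and nonempty compact solution sets. For full Pareto minimality on a cube, affine data suffice.

**Theorem 5.2.** *Let $M$ be an integer $\mathbf P_0$-matrix, $f(x)=M(x-\mathbf e)$ and $K=[0,1]^n$. It is NP-hard to find a Pareto minimal solution of $\mathrm{BVI}(f,K)$, and coNP-hard to decide whether the solution $\mathbf e$ is Pareto minimal. Both statements hold even if every anisotropic regularization converges to $\mathbf e$.*

**Proof.** Consider $\ell\ge1$ subsets of a finite set $V$, each with two or three elements. It is NP-complete to decide whether $V$ has a two-colouring in which none of these subsets is monochromatic [8, Problem SP4].

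Arrange each subset $E$ in a directed cycle, treating arcs from different subsets as distinct. For any $c\in R^V$,

$$\sum_{\text{arcs }(a,b)\text{ of }E}(c_a-c_b)_+=\max_{a\in E}c_a-\min_{a\in E}c_a . \tag{5.1}$$

Let the vector $y$ have a coordinate $s$, coordinates $c_a$ and $r_a$ for each $a\in V$, and a coordinate $w_\alpha$ for each arc $\alpha=(a,b)$. Define $M$ by

$$(My)_s=\ell s-\sum_\alpha w_\alpha,\qquad (My)_{c_a}=r_a,$$

$$(My)_{r_a}=r_a-c_a+s,\qquad (My)_{w_\alpha}=w_\alpha-c_a+c_b .$$

*The matrix $M$ is a $\mathbf P_0$-matrix.* Suppose that a principal minor is negative. Then $\det(M+\Delta)<0$ for a positive diagonal $\Delta$ that is small on the corresponding indices and large elsewhere. The determinant is positive for large multiples of the identity. Hence $(M+\Delta)y=0$ for some positive diagonal $\Delta$ and some $y\ne0$.

The last three groups of these equations read

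$$r_a=-d_ac_a,\qquad r_a=\beta_a(c_a-s),\qquad w_\alpha=\beta_\alpha(c_a-c_b),$$

with $d_a>0$ and $\beta_a,\beta_\alpha\in(0,1)$. Thus $c_a=s\beta_a/(\beta_a+d_a)$. If $s=0$, then $y=0$, so we may assume that $s=1$. Then $0<c_a<1$, and (5.1) gives $\sum_\alpha w_\alpha\le\ell$. The $s$-component of $(M+\Delta)y$ is therefore positive, a contradiction.

*Solutions.* The point $x$ is a solution exactly when $y=\mathbf e-x$ solves the problem for the mapping $y\mapsto My$ on $K$. For such $y$, (2.1) gives

$$r_a=(c_a-s)_+,\qquad w_\alpha=(c_a-c_b)_+ .$$

If $r_a>0$, the condition for $c_a$ forces $c_a=0$, which is inconsistent. Hence $r=0$ and $0\le c_a\le s$.

If $s=0$, then $y=0$. If $s>0$, then $(My)_s\le0$. By (5.1), every $E$ then contains an element with $c_a=0$ and an element with $c_a=s$. So a solution $y\ne0$ gives a valid colouring, according to whether $c_a$ vanishes. Conversely, a valid colouring $c\in\{0,1\}^V$ gives a solution with $s=1$.

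Every solution $x\ne\mathbf e$ dominates $\mathbf e$. Thus $\mathbf e$ is Pareto minimal exactly when no valid colouring exists. Otherwise, every Pareto minimal solution yields one.

*Regularization.* The point $y=\mathbf e-x(\boldsymbol\varepsilon)$ solves the problem for $My-\gamma$, where $\gamma=g(x(\boldsymbol\varepsilon),\boldsymbol\varepsilon)$. Here $0\le\gamma_i\le\eta(\boldsymbol\varepsilon)$, and $\gamma_i>0$ whenever $y_i<1$.

If $c_a<1$, the condition for $c_a$ gives $r_a>0$. The condition for $r_a$ then gives $c_a\ge s-\eta(\boldsymbol\varepsilon)$. This inequality also holds if $c_a=1$. As $\boldsymbol\varepsilon\to0$, every accumulation point of $y$ is therefore a solution with $c_a=s$ for all $a$. By the description of the solutions above, it is $0$. Hence $x(\boldsymbol\varepsilon)\to\mathbf e$. $\square$

We leave two questions open. The first is whether the logarithmic factor between parts (b) and (c) of Theorem 4.1 can be removed. The second is whether finding a Pareto minimal solution is NP-hard for affine $\mathbf P_0$-functions on $R^n_+$ with nonempty bounded solution sets. The proof of Theorem 5.2 uses the upper faces of the cube and does not cover that case.
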